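\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Necessary and Sufficient Smoothness Condition for the Spline Likelihood Ratio Test with Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cox model for interval-censored data is often fitted with a monotone spline baseline on about $n^{1/3}$ knots. Wu and Halabi obtained a chi-square limit for the likelihood ratio statistic, using fewer knots and a hazard with more than $3/2$ derivatives. We determine exactly which baselines give this limit. We assume separated inspection times with a smooth positive density, independent of bounded covariates, and a continuous cumulative hazard whose slope is bounded away from zero. With $n^\nu$ knots of comparable spacing and $1/4<\nu\le1/2$, the limit is chi-square at every value of the regression parameter if and only if two independent event times fall in the inspection window and within $x$ of each other with probability $o(x^{1/(2\nu)-1})$. Otherwise the test exceeds its level, along a subsequence, at almost every parameter value. For $n^{1/3}$ knots, a hazard in $L_{4/3}$ suffices and no smaller exponent does. The least $\nu$ that serves all these baselines is $1/2$. For continuous hazards, a corresponding criterion holds when $1/6<\nu\le1/4$. The results follow from an explicit formula for the bias that the spline approximation causes in the regression estimate.
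\end{abstract}

\section{Introduction}\label{sec1}

In many clinical studies the event of interest can be detected only at examinations, so that its time is interval-censored. The proportional hazards model of \citet{cox} is then fitted by full likelihood. A popular implementation replaces the baseline cumulative hazard by a monotone spline \citep{zhh,wang}. The number of knots must be chosen without knowing how regular the baseline is. A common rule places about $n^{1/3}$ knots at quantiles of the inspection times \citep{lu,wh}, and it is natural to ask for which baselines such a rule gives valid inference.

The existing theory gives sufficient conditions. Efficiency of the nonparametric maximum likelihood estimator (MLE) was studied by \citet{huang}, \citet{hw} and \citet{zml}, and that of spline estimators by \citet{zhh} and \citet{lu}, for baselines with a continuous positive hazard. General conditions for semiparametric likelihood ratio inference are given by \citet{mv97,mv00}, and for sieves by \citet{ss} and \citet{lsm}. The closest work is that of \citet{wh}. They prove a $\chi^2$ limit for the spline likelihood ratio statistic when the hazard has H\"older smoothness $a>3/2$, the number of knots is of order $n^{1/(2a+1)}$, and the fitted hazard is bounded by twice the maximum of the true one. Their theorem thus concerns $o(n^{1/4})$ knots, while their implementation uses $n^{1/3}$.

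Less is known in the converse direction. A nuisance error of $o(n^{-1/4})$ is the standard sufficient condition in semiparametric estimation \citep{newey}, and \citet{cy} study the biases of two-step estimators when such conditions are relaxed. For the Cox model, \citet{mz} found the bias caused by grouping the data, and \citet{gail} found the attenuation caused by omitted covariates. We know of no earlier description of the individual baselines at which a sieve likelihood ratio test is valid.

In this paper we give that description for $n^\nu$ knots with $1/6<\nu\le1/2$. We work under conditions C1--C4 of the Supplementary Material, which keep the sampling design of \citet{wh} and a positive lower bound on the hazard. For $\nu\le1/4$ they also require a continuous hazard. The test is valid at all values of the regression parameter exactly when an $L_2$ modulus of smoothness of the cumulative hazard is $o(x^{1/(4\nu)})$. The lower bound holds for every baseline that violates this condition, and at almost every parameter value. In the terminology of \citet{kp}, we identify the maxiset of the $\chi^2$ approximation.

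Section~\ref{sec2} defines the statistic and the modulus. Section~\ref{sec3} states the criterion and the bias formula behind it. Section~\ref{sec4} derives sharp thresholds and gives examples, and Section~\ref{sec5} discusses the scope of the results. The proofs of the theorems are in the Supplementary Material.

\section{The Likelihood Ratio Statistic and Its Knots}\label{sec2}

Let the event time $T$ satisfy $\Pr(T>t\mid\bZ)=\exp\{-\Lambda_0(t)e^{\bb_0^\top\bZ}\}$, with $\bZ\in\mathbb R^K$. The inspection times $U<V$ lie in $J=[\tau_0,\tau_1]$ and are independent of $(T,\bZ)$. We observe $n$ independent copies of $(U,V,\bZ)$ together with the indicators $\Delta_1,\Delta_2,\Delta_3$ of $T\le U$, $U<T\le V$ and $T>V$. With $\theta=e^{\bb^\top\bZ}$, one observation has likelihood
\[
L(\bb,\Lambda)=\{1-e^{-\theta\Lambda(U)}\}^{\Delta_1}
\{e^{-\theta\Lambda(U)}-e^{-\theta\Lambda(V)}\}^{\Delta_2}
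\{e^{-\theta\Lambda(V)}\}^{\Delta_3}.
\]

Let $B_1,\dots,B_p$ be the B-splines on $J$ of a fixed order $m\ge3$, with simple interior knots whose spacings are all of order $h=n^{-\nu}$. The knots may be equally spaced or may be quantiles of the pooled inspection times. The sieve is
\[
\mathcal S_n=\Big\{\sum_{j=1}^pa_jB_j:\ 0\le a_1\le\dots\le a_p\Big\}.
\]
These are the nonnegative combinations of a constant and the I-splines of \citet{ramsay}. No upper bound is placed on the spline or its derivative. Let $(\hat\bb_n,\hat\Lambda_n)$ maximize $\Pn\log L$ over $\mathcal B\times\mathcal S_n$, where $\Pn$ is the empirical measure and $\mathcal B$ is a compact convex parameter set. The statistic is
\[
lr(\bb_0)=2n\Big\{\Pn\log L(\hat\bb_n,\hat\Lambda_n)-\sup_{\Lambda\in\mathcal S_n}\Pn\log L(\bb_0,\Lambda)\Big\}.
\]
Its null distribution at nonzero $\bb_0$ determines the coverage of likelihood ratio confidence regions.

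We distinguish two cases.
\begin{description}
\item[Case I.] $1/4<\nu\le1/2$. Put $r=1$. Here $\Lambda_0$ need not be absolutely continuous.
\item[Case II.] $1/6<\nu\le1/4$, and the hazard $\lambda_0=\Lambda_0'$ is continuous on $J$. Put $r=2$.
\end{description}
Write $\nabla_\delta g(t)=g(t+\delta)-g(t)$. The regularity of the baseline is measured by
\[
\omega_r(x)=\sup_{0<\delta\le x}\Big[\int_{\tau_0}^{\tau_1-r\delta}\{\nabla_\delta^r\Lambda_0(t)\}^2dt\Big]^{1/2}.
\]

\section{Asymptotic Distribution for a Given Baseline}\label{sec3}

In the first theorem, $\Lambda_0$ and the laws of $\bZ$ and $(U,V)$ are fixed, and the true parameter $\bb_0$ ranges over the interior of $\mathcal B$.

\begin{thm}\label{thm1}
Assume conditions C1--C4, in Case I or Case II.
\begin{enumerate}[(a)]
\item If
\begin{equation}\label{crit}
\omega_r(x)=o\big(x^{1/(4\nu)}\big)\qquad(x\to0),
\end{equation}
then, for every $\bb_0$, $lr(\bb_0)\to_d\chi^2_K$ and $\sqrt n(\hat\bb_n-\bb_0)\to_dN(0,I^{-1})$, where $I$ is the efficient information. At $\bb_0=0$ these conclusions hold without (\ref{crit}).
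\item If (\ref{crit}) fails, then for Lebesgue almost every $\bb_0$, and for every sufficiently small $\bb_0\ne0$,
\[
\limsup_{n\to\infty}\Pr\{lr(\bb_0)>\chi^2_{K,1-\alpha}\}>\alpha\qquad\text{for all }\alpha\in(0,1).
\]
If (\ref{crit}) fails even with $O$ in place of $o$, then at these $\bb_0$ both $lr(\bb_0)$ and $\sqrt n|\hat\bb_n-\bb_0|$ tend to infinity in probability along a subsequence.
\item If $\omega_r(x)\asymp x^{s}$ for some $s<1/(4\nu)$, then for every sufficiently small $\bb_0\neq0$ the ratio $lr(\bb_0)/n^{1-4\nu s}$ is bounded away from zero and infinity in probability, along the whole sequence.
\end{enumerate}
\end{thm}

In Case I the criterion is a statement about near ties. For independent copies $T,T'$ of the event time, let
\[
\Pi(x)=\Pr(T\in J,\ T'\in J,\ |T-T'|\le x).
\]
The order of magnitude of $\Pi$ does not depend on $\bb_0$.

\begin{cor}\label{cor1}
Assume conditions C1--C4 with $1/4<\nu\le1/2$. Then $lr(\bb_0)\to_d\chi^2_K$ for every $\bb_0$ if and only if $\Pi(x)=o(x^{1/(2\nu)-1})$. For $\nu=1/3$ the condition is $\Pi(x)=o(\sqrt x)$. For $\nu=1/2$ it always holds.
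\end{cor}

Theorem~\ref{thm1} is deduced from an expansion that holds on both sides of the threshold. Let $\Lambda_n^*$ be the element of $\mathcal S_n$ closest to $\Lambda_0$ in the unweighted space $L_2(J)$, and let $\tilde l$ be the efficient score. Put
\[
\rho_n=\omega_r(h)+n^{-1/4},\qquad
\zeta_n=\int_J\Gamma(t)\{\Lambda_n^*(t)-\Lambda_0(t)\}^2dt,
\]
where the continuous function $\Gamma:J\to\mathbb R^K$ is given by (\ref{Gamma}) below.

\begin{thm}\label{thm2}
Under conditions C1--C4, in Case I or Case II,
\begin{align*}
\hat\bb_n-\bb_0&=I^{-1}(\Pn\tilde l-\zeta_n)+o_P(\rho_n^2),\\
lr(\bb_0)&=n(\Pn\tilde l-\zeta_n)^\top I^{-1}(\Pn\tilde l-\zeta_n)+o_P(n\rho_n^4).
\end{align*}
At $\bb_0=0$ we have $\zeta_n=0$, and the two remainders are $o_P(n^{-1/2})$ and $o_P(1)$.
\end{thm}

For small effects, $I^{-1}\Gamma(t)$ is a positive multiple of $\bb_0$ up to $O(|\bb_0|^2)$; see (\ref{small}). The part of the baseline that the spline misses therefore acts like an omitted covariate and shrinks the coefficients toward zero, as in \citet{gail}. Since it enters through its square, its oscillations cannot cancel.

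The proof of \citet{wh} shows that the fitted hazard stays away from zero, so that the fit can be moved in the least favorable direction. For the baselines considered here, the monotonicity constraints can be active. The direct bound on their contribution to the score has the same order as $\zeta_n$, which is too crude for a lower bound. We show that this contribution is of smaller order. To do so we apply to the spline coefficients the device of \citet{huang} and \citet{mv97} of composing a fit with $\Lambda_0^{-1}$. We also show that the sieve MLE is asymptotically the projection $\Lambda_n^*$, whatever the value of $\bb_0$. Analyticity of $\Gamma$ in $\bb_0$ then carries the lower bound from small effects to almost all effects.

\section{Thresholds and Examples}\label{sec4}

Conditions C1--C4 are assumed throughout this section. We call the test valid when Theorem~\ref{thm1}(a) applies at every $\bb_0$, and say that it fails when Theorem~\ref{thm1}(b) applies. Table~\ref{tab1} collects four cases.

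\begin{table}[htp]
\centering
\caption{Regularity needed with $n^\nu$ knots, in addition to condition C1}\label{tab1}
\begin{tabular}{lll}
\hline
$\nu$&Valid for&Fails for\\
\hline
$1/5$&H\"older hazards of order above $1/4$&a H\"older hazard of order $1/4$\\
$1/4$&all continuous hazards&no continuous hazard\\
$1/3$&all hazards in $L_{4/3}$&$\lambda_0(t)=|t-t_0|^{-3/4}$\\
$1/2$&all baselines&no baseline\\
\hline
\end{tabular}
\end{table}

First, let $1/4<\nu<1/2$ and $q=4\nu/(6\nu-1)$, so that $1<q<2$. Young's inequality gives
\[
\omega_1(x)\le\|\lambda_0\|_{L_q}\,x^{3/2-1/q}=\|\lambda_0\|_{L_q}\,x^{1/(4\nu)}.
\]
A function in $L_q$ is the sum of a bounded function, which contributes $O(x)$, and a function of arbitrarily small norm. Hence the test is valid for every hazard in $L_q$.

Now take $\lambda_0(t)=|t-t_0|^{-\gamma}$, with $t_0$ inside $J$ and $1/2<\gamma<1$. Integrating separately over $|t-t_0|\le2x$ and its complement gives $\omega_1(x)\asymp x^{3/2-\gamma}$. The test fails exactly when $\gamma\ge1/q$, so $q$ cannot be lowered. This also shows that no $\nu\in(1/4,1/2)$ serves all hazards. With $n^{1/3}$ knots, $\gamma>3/4$ and a small nonzero $\bb_0$, the statistic grows like $n^{(4\gamma-3)/3}$ under the null hypothesis.

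Second, a hazard need not exist. Let $\Lambda_0(t)=t+F(t)$, where $F$ is the distribution function of the Cantor measure on $J$ obtained by repeatedly keeping the two end subintervals of relative length $\varrho<1/2$. An interval of length $x$ centered in the Cantor set has measure of order $x^d$, where $d=\log2/\log(1/\varrho)$. Hence $\Pi(x)\asymp x^d$. With $n^{1/3}$ knots the test is valid for $\varrho=1/3$ and fails for $\varrho=1/4$.

Lastly, let $1/6<\nu<1/4$, a range covered by the theorem of \citet{wh}. Their theorem pairs this $\nu$ with a hazard of smoothness $1/(2\nu)-1/2$. A hazard that is H\"older of order $a\in(0,1)$ has $\omega_2(x)=O(x^{1+a})$, so $a>1/(4\nu)-1$ suffices. For a large constant $C$, the hazard
\[
\lambda_0(t)=C+\sum_{j\ge1}2^{-ja}\cos(2^{j+2}\pi t/|J|)
\]
is positive and H\"older of order $a$. Parseval's identity over one period, with step $\delta=2^{-j-2}|J|$, gives $\omega_2(\delta)\ge c\delta^{1+a}$. The test therefore fails when $a\le1/(4\nu)-1$. With $n^{1/5}$ knots, for example, two derivatives can be replaced by any H\"older order above $1/4$, but not by $1/4$.

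\section{Concluding Remarks}\label{sec5}

Under conditions C1--C4, the cube-root rule for the knots gives a valid test for many more baselines than the earlier theory covers, and Corollary~\ref{cor1} describes them all. For the remaining baselines the failure is caused by the choice of knots, since $\sqrt n$ knots restore both the $\chi^2$ limit and the efficient variance. The global test of no covariate effect is unaffected. The failure concerns confidence regions and tests of nonzero values.

The results are asymptotic, and we make no claim about the size of the distortion in small trials. Three questions remain. The lower bound does not cover knots that concentrate where the events do. We have not determined whether the null set in Theorem~\ref{thm1}(b) can contain nonzero points. Finally, our argument stops at $\nu=1/6$, because the separation of the inspection times can put two corners in the least favorable direction, and our bound on their effect is no longer negligible there.

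\section*{Supplementary Material}

\subsection*{Technical assumptions}

\begin{enumerate}[C1]
\item $\Lambda_0$ is continuous on $J$ and $\Lambda_0(\tau_0)>0$. For some $b>0$, $\Lambda_0(t)-\Lambda_0(s)\ge b(t-s)$ whenever $s<t$ in $J$. In Case II, $\Lambda_0\in C^1(J)$.
\item For some $0<\eta<|J|/2$, the density $f$ of $(U,V)$ is positive and twice continuously differentiable on the closed triangle $\{(u,v)\in J^2:v-u\ge\eta\}$, and vanishes elsewhere.
\item $\bZ$ is bounded and has a nonsingular covariance matrix $\Sigma$. The set $\mathcal B$ is compact and convex, with $0$ and $\bb_0$ in its interior.
\item The knots depend on the data only through the inspection times. For some $C_0\ge1$, with probability tending to one, every knot interval has length between $h/C_0$ and $C_0h$.
\end{enumerate}

By C2, the sum $f_U+f_V$ of the marginal densities is continuous and positive on $J$. Chernoff's bound for the counts in a grid of cells of length proportional to $h$ then shows that equally spaced quantiles of the pooled inspection times satisfy C4.

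We work on the event in C4 and take $n$ large. The constants $c,C>0$ may change from line to line and do not depend on $n$ or the knots. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L_2(J)$, $P_0$ for the true law, $\rho=\rho_n$, $\omega=\omega_r(h)$ and $\iota(t)=t$. Since $\int\nabla_\delta\Lambda_0\le C\delta$ and $\Lambda_0$ is uniformly continuous,
\begin{equation}\label{omegah}
\omega_r(x)^2=o(x).
\end{equation}

We use the following properties of B-splines \citep{deboor,dl}. They are nonnegative, sum to one, and satisfy $\int B_j\asymp h$. The Greville points $\tau_0=t_1<\dots<t_p=\tau_1$ satisfy $\sum t_jB_j=\iota$ and $t_{j+1}-t_j\asymp h$, and $B_j$ is supported within $Ch$ of $t_j$. Moreover,
\begin{equation}\label{stab}
\Big\|\sum a_jB_j\Big\|^2\asymp h\sum a_j^2,\qquad\Big\|\sum a_jB_j\Big\|_\infty\asymp\max|a_j|.
\end{equation}
Let $\mathcal C_n$ be the cone of splines with nondecreasing coefficients of either sign.

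\subsection*{The efficient score and the bias function}

Put $\epsilon_0=\min\{b\eta,\Lambda_0(\tau_0)\}/4$, and let $\mathcal N$ consist of the nondecreasing $\Lambda$ with $\|\Lambda-\Lambda_0\|_\infty\le\epsilon_0$. On $\mathcal B\times\mathcal N$ all three cell probabilities are bounded away from zero. Define the score operator
\[
A_{\bb,\Lambda}\psi=\frac{\partial}{\partial x}\log L(\bb,\Lambda+x\psi)\Big|_{x=0}.
\]
The function $\psi$ on $J$ may depend on $\bZ$, and vectors are treated componentwise. The score for $\bb$ is $A_{\bb,\Lambda}(\bZ\Lambda)$.

Call a random function on $J$ \emph{regular} if its supremum norm and total variation are bounded by a fixed constant. Let $(\bb,\Lambda)$ range over $\mathcal B\times\mathcal N$ and $q$ over the functions obeying such a bound. Then $\log L(\bb,\Lambda)$, $A_{\bb,\Lambda}q$ and $A_{\bb,\Lambda}(\bZ\Lambda-q)$ form Donsker classes. Indeed, bounded monotone functions form a Donsker class, and Lipschitz functions of finitely many uniformly bounded Donsker classes are Donsker \citep[Theorems 2.7.5 and 2.10.6]{vw}. We use the resulting tightness and asymptotic equicontinuity of $\sqrt n(\Pn-P_0)$ without further comment.

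Let $G_\theta(x,y)=\theta^2/|e^{\theta x}-e^{\theta y}|$. Factor $L$ into the Bernoulli likelihoods of $\Delta_1$ and of $\Delta_2$ given $\Delta_1=0$. Under $(\bb,\Lambda)$, the variance of $A_{\bb,\Lambda}\psi$ given $(U,V,\bZ)$ is then seen to be
\begin{equation}\label{var}
G_\theta\{0,\Lambda(U)\}\psi(U)^2+G_\theta\{\Lambda(U),\Lambda(V)\}\{\psi(V)-\psi(U)\}^2.
\end{equation}
Hence the covariance of $A_{\bb,\Lambda}\psi_1$ and $A_{\bb,\Lambda}\psi_2$ given $\bZ$ is $\ip{\psi_1}{Q_{\theta,\Lambda}\psi_2}$, where $\bar f(t,s)=f(t,s)+f(s,t)$ and
\[
Q_{\theta,\Lambda}\psi(t)=f_U(t)G_\theta\{0,\Lambda(t)\}\psi(t)+\int\bar f(t,s)G_\theta\{\Lambda(t),\Lambda(s)\}\{\psi(t)-\psi(s)\}ds.
\]
By (\ref{var}) and C2, $\ip\psi{Q_{\theta,\Lambda}\psi}\asymp\|\psi\|^2$.

Write $\theta_0=e^{\bb_0^\top\bZ}$. The likelihood is affine in the survival function. Therefore $L(\bb_0,\Lambda_0)/L(\bb,\Lambda)-1$ equals $-A_{\bb,\Lambda}\{(e^{\theta\Lambda-\theta_0\Lambda_0}-1)/\theta\}$, and we obtain the exact identity
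\begin{equation}\label{exact}
P_0A_{\bb,\Lambda}\psi=-E\ip{\frac{e^{\theta\Lambda-\theta_0\Lambda_0}-1}{\theta}}{Q_{\theta,\Lambda}\psi}.
\end{equation}
Here and below $E$ averages over $\bZ$.

The operator $Q=EQ_{\theta_0,\Lambda_0}$ is self-adjoint and invertible on $L_2(J)$. It has the form $w-N$, where $w$ is a positive continuous function and $N$ is an integral operator with bounded kernel that maps $L_2(J)$ into $C(J)$. Thus $Q$ is also invertible on $C(J)$. The least favorable direction, which solves an integral equation as in \citet{hw}, is
\[
g_*=Q^{-1}E(\bZ\,Q_{\theta_0,\Lambda_0}\Lambda_0).
\]
Put $\psi_*=\bZ\Lambda_0-g_*$, so that $EQ_{\theta_0,\Lambda_0}\psi_*=0$. Then $\tilde l=A_{\bb_0,\Lambda_0}\psi_*$, and $I=P_0\tilde l\tilde l^\top\ge c\Sigma$. Define
\begin{equation}\label{Gamma}
\Gamma=\tfrac12E(\theta_0\,Q_{\theta_0,\Lambda_0}\psi_*).
\end{equation}

The arguments of $G_\theta$ above are bounded and separated, and $\bZ$ is bounded. Hence $Q$ is a real analytic function of $\bb_0\in\mathbb R^K$ with values in the invertible operators on $C(J)$. It follows that $g_*$ and $\Gamma$ are real analytic in $\bb_0$, with values in $C(J)^K$.

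At $\bb_0=0$ we have $\psi_*=(\bZ-E\bZ)\Lambda_0$ and $I=\ip\varphi{\Lambda_0}\Sigma$, where $\varphi=Q_{1,\Lambda_0}\Lambda_0$. Replacing the factor $\theta_0$ in (\ref{Gamma}) by $\theta_0-1$ gives, uniformly on $J$,
\begin{equation}\label{small}
\Gamma(t)=\tfrac12\varphi(t)\Sigma\bb_0+O(|\bb_0|^2).
\end{equation}
With $y_t=\Lambda_0(t)$,
\[
\varphi(t)=\int f(t,v)\Big\{\frac{y_t}{e^{y_t}-1}-\frac{y_v-y_t}{e^{y_v}-e^{y_t}}\Big\}dv+\int f(u,t)\frac{y_t-y_u}{e^{y_t}-e^{y_u}}du.
\]
The term in braces is positive by strict convexity of the exponential function, so $\min_J\varphi>0$. Consequently, for all sufficiently small $\bb_0$,
\begin{equation}\label{positive}
\bb_0^\top\Gamma(t)\ge c|\bb_0|^2\qquad(t\in J).
\end{equation}

We also need to know how $g_*(t)$ responds when the single value $\Lambda_0(t)$ is changed to $y$. For $|y-\Lambda_0(t)|\le\epsilon_0$, define $w(t,y)$ and $H(t,y)$ by
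\begin{align*}
w(t,y)&=E\Big[f_U(t)G_{\theta_0}(0,y)+\int\bar f(t,s)G_{\theta_0}\{y,\Lambda_0(s)\}ds\Big],\\
w(t,y)H(t,y)&=E\Big[f_U(t)G_{\theta_0}(0,y)\bZ y+\int\bar f(t,s)G_{\theta_0}\{y,\Lambda_0(s)\}\{\bZ y-\psi_*(s)\}ds\Big].
\end{align*}
Then $w(t,y)\asymp1$ and $H\{t,\Lambda_0(t)\}=g_*(t)$. The variable $t$ enters only through $f$ and the limits of integration $t\pm\eta$. Hence $H$ is Lipschitz, uniformly over rectangles in its domain, and $\partial_y^2H$ is bounded.

In Case II, $\Lambda_0$ and therefore $g_*$ are Lipschitz. Differentiating the integrals then shows that the gradient of $H$ is uniformly Lipschitz on rectangles that do not meet the lines $t=\tau_0+\eta$ and $t=\tau_1-\eta$.

\subsection*{Proof of Theorem~\ref{thm1}}

We use Theorem~\ref{thm2} and Lemma~\ref{lem1}. Let $d_n=\|\Lambda_n^*-\Lambda_0\|$, so that $d_n\le C\omega$.

\emph{Part (a).} Under (\ref{crit}), $\omega=o(n^{-1/4})$. Hence $\zeta_n=o_P(n^{-1/2})$ and $n\rho^4\to1$, and the central limit theorem gives the result. The case $\bb_0=0$ follows from the last sentence of Theorem~\ref{thm2}.

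\emph{Part (b).} Put $s_0=1/(4\nu)<r$, $F(x)=\omega_r(x)/x^{s_0}$ and $\ell=\limsup_{x\to0}F(x)\in(0,\infty]$. Fix $\epsilon\in(0,1)$ with $C_1\epsilon^r\le\epsilon^{s_0}/4$, where $C_1$ is the constant in Lemma~\ref{lem1}(b).

There are $y_i\to0$ with $F(y_i)\to\ell$ and $F(y_i)\ge F(y_i/\epsilon)/2$. If $\ell<\infty$, any sequence realizing the upper limit has this property eventually. If $\ell=\infty$, take maximizers of the continuous function $F$ over $[1/i,|J|/4]$.

Let $x_i=y_i/\epsilon$, so that $F(x_i)\ge\epsilon^{s_0}F(y_i)$. Along $n=\lceil x_i^{-1/\nu}\rceil$ we have $h\le x_i\le2h$, and Lemma~\ref{lem1}(b) gives
\[
C_1d_n\ge\omega_r(\epsilon x_i)-C_1\epsilon^r\omega_r(x_i)\ge\tfrac14\epsilon^{s_0}\omega_r(x_i).
\]
Also $\omega\le\omega_r(x_i)\le2^r\omega$ and $\omega_r(x_i)\ge F(x_i)n^{-1/4}$. Therefore $c\rho\le d_n\le C\rho$ along this subsequence. Passing to a further subsequence, we may assume that $\sqrt n\rho^2\to\kappa\in[1,\infty]$, where $\kappa=\infty$ if $\ell=\infty$.

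The random measures $\mu_n(dt)=\rho^{-2}(\Lambda_n^*-\Lambda_0)^2dt$ on $J$ have mass in $[c^2,C^2]$ with probability tending to one. By C4 their laws do not depend on $\bb_0$. Along one further subsequence, common to all $\bb_0$, they converge in distribution to a nonzero random measure $\mu$.

For each realization of $\mu$, the map $\bb_0\mapsto\int\Gamma d\mu$ is real analytic on $\mathbb R^K$. By (\ref{positive}) it does not vanish on a fixed punctured neighborhood of $0$, so its zero set is Lebesgue null. By Fubini's theorem, $\int\Gamma d\mu\ne0$ almost surely for almost every $\bb_0$, as well as for every $\bb_0$ in that neighborhood. Fix such a $\bb_0$.

Given the inspection times, the terms of $\Pn\tilde l$ are independent, bounded and centered, and their average covariance tends to $I$. The conditional central limit theorem gives $(\sqrt nI^{-1/2}\Pn\tilde l,\mu_n)\to_d(\mathcal G,\mu)$, with $\mathcal G$ standard normal and independent of $\mu$. If $\kappa<\infty$, Theorem~\ref{thm2} gives
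\[
lr(\bb_0)\to_d\Big|\mathcal G-\kappa I^{-1/2}\int\Gamma d\mu\Big|^2.
\]
Given $\mu$, this limit is noncentral $\chi^2_K$ with positive noncentrality. It therefore exceeds $\chi^2_{K,1-\alpha}$ with probability greater than $\alpha$. If $\kappa=\infty$, then $lr(\bb_0)/(n\rho^4)$ and $|\hat\bb_n-\bb_0|/\rho^2$ have almost surely positive limits in distribution. This proves (b).

\emph{Part (c).} Since $s<r$, Lemma~\ref{lem1}(b) with a small fixed $\epsilon$ gives $d_n\asymp h^s\asymp\rho$ for all large $n$. By (\ref{positive}), $|\zeta_n|\asymp\rho^2$. Since $\sqrt n\rho^2\to\infty$, Theorem~\ref{thm2} gives the claim.~~~$\square$

\subsection*{Proof of Corollary~\ref{cor1}}

Extend $\Lambda_0$ from $J$ to $\mathbb R$ by its values at the endpoints, and put
\[
\tilde\omega(x)^2=\int_{\mathbb R}(\nabla_x\Lambda_0)^2dt=\iint_{J^2}(x-|s-t|)_+\,d\Lambda_0(s)\,d\Lambda_0(t).
\]
On $J$, the law of $T$ has a density with respect to $d\Lambda_0$ that is bounded above and away from zero. Hence $cx\Pi(x/2)\le\tilde\omega(x)^2\le Cx\Pi(x)$. Clearly $\omega_1\le\tilde\omega$, and
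\[
\tilde\omega(x)^2\le\omega_1(x)^2+x\{\Lambda_0(\tau_0+x)-\Lambda_0(\tau_0)\}^2+x\{\Lambda_0(\tau_1)-\Lambda_0(\tau_1-x)\}^2.
\]
By monotonicity, $\Lambda_0(\tau_0+2\delta)-\Lambda_0(\tau_0+\delta)\le\delta^{-1/2}\omega_1(2\delta)$, and similarly at $\tau_1$. Summing over $\delta=2^{-j}x$ shows that, for $s_0>1/2$, $\omega_1(x)=o(x^{s_0})$ implies $\tilde\omega(x)=o(x^{s_0})$. So for $\nu<1/2$ the condition on $\Pi$ is equivalent to (\ref{crit}). For $\nu=1/2$ both hold, by continuity of $\Lambda_0$ and (\ref{omegah}).~~~$\square$

\subsection*{Proof of Theorem~\ref{thm2}}

Here and in Lemmas~\ref{lem2}--\ref{lem4}, $\bb$ ranges over the segment from $\bb_0$ to $\hat\bb_n$, $\Lambda$ is any maximizer of $\Pn\log L(\bb,\cdot)$ over $\mathcal S_n$, and
\[
\xi=\Lambda-\Lambda_0,\qquad D(q)=\Pn A_{\bb,\Lambda}q.
\]
All stochastic order terms are uniform in this pair $(\bb,\Lambda)$.

Let $g$ be the spline of Lemma~\ref{lem4} and put $\psi=\bZ\Lambda-g$. By Lemmas~\ref{lem2} and~\ref{lem4}, $(\bb,\Lambda,\psi)$ converges uniformly in probability to $(\bb_0,\Lambda_0,\psi_*)$. By (\ref{exact}), the derivative of $P_0A_{\bb,\Lambda}\psi$ in $\bb$ is continuous in this triple and equals $-I$ at the limit. Hence
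\begin{equation}\label{score1}
\Pn A_{\bb,\Lambda}(\bZ\Lambda)=D(g)+\Pn\tilde l+P_0A_{\bb_0,\Lambda}\psi-\{I+o_P(1)\}(\bb-\bb_0)+o_P(n^{-1/2}).
\end{equation}

We have $(e^{\theta_0\xi}-1)/\theta_0=\xi+\theta_0\xi^2/2+O(|\xi|^3)$, with $\|\xi\|=O_P(\rho)$ and $\|\xi\|_\infty=o_P(1)$. Also $Q_{\theta_0,\Lambda}\psi$ converges uniformly in probability to $Q_{\theta_0,\Lambda_0}\psi_*$. Thus (\ref{exact}) and (\ref{Gamma}) give
\begin{equation}\label{second}
P_0A_{\bb_0,\Lambda}\psi=-\ip\xi{EQ_{\theta_0,\Lambda}\psi}-\int\Gamma\xi^2+o_P(\rho^2).
\end{equation}

We show that the first term on the right is negligible. By the definition of $H$,
\[
EQ_{\theta_0,\Lambda}\psi(t)=w\{t,\Lambda(t)\}\,[H\{t,\Lambda(t)\}-g(t)]+R(t),
\]
where
\begin{align*}
R(t)=E\int\bar f(t,s)\Big[&G_{\theta_0}\{\Lambda(t),\Lambda(s)\}\{\psi(t)-\psi(s)\}\\
&-G_{\theta_0}\{\Lambda(t),\Lambda_0(s)\}\{\psi(t)-\psi_*(s)\}\Big]ds.
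\end{align*}
Lemma~\ref{lem4} gives $\|H(\cdot,\Lambda)-g\|=o_P(\rho)$, and hence also $\|g-g_*\|=O_P(\rho)$. Since $\psi-\psi_*=\bZ\xi-(g-g_*)$, the mean value theorem and uniform convergence give
\[
R=N_1\xi+N_2(g-g_*)+o_P(\rho)\quad\text{in }L_2(J),
\]
for fixed integral operators $N_1,N_2$ with bounded kernels. Their adjoints are compact, so Lemma~\ref{lem3}(a) gives $\ip\xi R=o_P(\rho^2)$. The first term in (\ref{second}) is therefore $o_P(\rho^2)$.

By Lemma~\ref{lem3}(c), $\int\Gamma\xi^2=\zeta_n+o_P(\rho^2)$, and by Lemma~\ref{lem4}, $D(g)=o_P(\rho^2)$. Since $n^{-1/2}\le\rho^2$, equation (\ref{score1}) becomes
\begin{equation}\label{score2}
\Pn A_{\bb,\Lambda}(\bZ\Lambda)=\Pn\tilde l-\zeta_n-\{I+o_P(1)\}(\bb-\bb_0)+o_P(\rho^2).
\end{equation}
The left side vanishes at $(\hat\bb_n,\hat\Lambda_n)$ with probability tending to one. This gives the expansion of $\hat\bb_n$.

With probability tending to one, all the maximizers $\Lambda$ lie in $\mathcal N$. The profile log likelihood along the segment is then a maximum of smooth, uniformly Lipschitz functions. It is Lipschitz, and wherever it is differentiable its derivative is that of any function attaining the maximum. Thus $lr(\bb_0)$ is $2n$ times the line integral of (\ref{score2}) from $\bb_0$ to $\hat\bb_n$. This gives the second expansion.

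If $\bb_0=0$, use $g=\Lambda E\bZ$ in (\ref{score1}). Then $D(g)=0$, because $\mathcal S_n$ is a cone. Also $P_0A_{0,\Lambda}\psi=P_0\{(\bZ-E\bZ)A_{0,\Lambda}\Lambda\}=0$, because $\bZ$ is independent of the rest of the observation. So (\ref{score2}) holds with $\zeta_n=0$ and remainder $o_P(n^{-1/2})$.~~~$\square$

\subsection*{Lemma~\ref{lem1} and its proof}

\begin{lem}\label{lem1}
Write $\Lambda_n^*=\sum a_j^*B_j$, $\xi^*=\Lambda_n^*-\Lambda_0$ and $d_n=\|\xi^*\|$. The following hold uniformly over the knots allowed by C4.
\begin{enumerate}[(a)]
\item There is $\Lambda_n^\circ=\sum a_j^\circ B_j\in\mathcal S_n$ with $\Lambda_n^\circ-b\iota/2\in\mathcal C_n$ and $d_n\le\|\Lambda_n^\circ-\Lambda_0\|\le C\omega$. Both $a_j^\circ$ and $a_j^*$ equal $\Lambda_0(t_j)+o(1)$ uniformly in $j$, and
\begin{equation}\label{proj}
\ip{\xi^*}{q}\ge0\quad(q\in\mathcal C_n),\qquad\ip{\xi^*}{\Lambda_n^*}=0,\qquad\ip{\xi^*}{\iota}\le C\omega^2.
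\end{equation}
In Case I, $W^2:=\sum_j\int B_j(a_j^*-\Lambda_0)^2\le C\omega^2$. In Case II, $\Lambda_n^*=\Lambda_n^\circ$ and $a_j^*=\Lambda_0(t_j)+o(h)$.
\item There is $C_1$ such that $\omega_r(\epsilon x)\le C_1\{\epsilon^r\omega_r(x)+d_n\}$ for $h\le x\le2h$ and $0<\epsilon<1$.
\item In Case I there is $\sigma\in\mathcal C_n$, with values in $J$, such that $\Lambda_n^*-b\sigma\in\mathcal C_n$ and $\|\iota-\sigma\|=o(\rho)$.
\end{enumerate}
\end{lem}

\emph{Proof.} (a) In Case I take
\[
a_j^\circ=\frac1h\int_0^h\Lambda_0\{\tau_0+(1-h/|J|)(t_j-\tau_0)+x\}dx.
\]
By C1, $a_{j+1}^\circ-a_j^\circ\ge b(t_{j+1}-t_j)/2$. By Jensen's inequality,
\begin{equation}\label{jensen}
\|\Lambda_n^\circ-\Lambda_0\|^2\le\sum_j\int B_j(a_j^\circ-\Lambda_0)^2\le\frac1h\iint_{|s-t|\le Ch}\{\Lambda_0(s)-\Lambda_0(t)\}^2ds\,dt\le C\omega^2.
\end{equation}

In Case II let $\Lambda_n^\circ$ be the orthogonal projection of $\Lambda_0$ on the whole spline space. The Jackson inequality for splines \citep[Chapter 6]{sch} gives $\|\Lambda_n^\circ-\Lambda_0\|\le C\omega_2(h)$. Since $\Lambda_0\in C^1$ and $\sum t_jB_j=\iota$, the spline $\sum\Lambda_0(t_j)B_j$ is uniformly within $o(h)$ of $\Lambda_0$. The projection is bounded in the supremum norm, independently of the knots \citep{shadrin}. Hence (\ref{stab}) gives $a_j^\circ=\Lambda_0(t_j)+o(h)$. It follows that $\Lambda_n^\circ-b\iota/2\in\mathcal C_n$, that $\Lambda_n^\circ\in\mathcal S_n$, and that $\Lambda_n^*=\Lambda_n^\circ$.

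In either case the projection of $\Lambda_0$ on $\mathcal C_n$ is within $C\omega$ of $\Lambda_n^\circ$. By (\ref{stab}) and (\ref{omegah}), its coefficients are within $C\omega h^{-1/2}=o(1)$ of the $a_j^\circ$. They are therefore positive, and this projection is $\Lambda_n^*$. The first two relations in (\ref{proj}) characterize projection on a cone. They imply
\[
\tfrac b2\ip{\xi^*}\iota\le\ip{\xi^*}{\Lambda_n^\circ-\Lambda_n^*}\le C\omega^2.
\]
The bound on $W$ follows from (\ref{jensen}) and (\ref{stab}).

(b) This is the usual argument for inverse theorems of approximation. Since $m\ge r+1$ and the knots are simple,
\[
\omega_r(\epsilon x)\le2^rd_n+(\epsilon x)^r\|(\Lambda_n^*)^{(r)}\|.
\]
Let $\delta=h/(2rC_0)$. For polynomials $P$ of degree less than $m$,
\[
h^r\|P^{(r)}\|_{L_2[0,C_0h]}\le C\|\nabla_\delta^rP\|_{L_2[0,h/(2C_0)]}.
\]
Indeed, after scaling to $h=1$, the two sides are seminorms on a finite-dimensional space with the same kernel. Apply this from the left end of each knot interval and add the squares. The result is $h^r\|(\Lambda_n^*)^{(r)}\|\le C\{\omega_r(x)+2^rd_n\}$, which proves (b).

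(c) Extend $\Lambda_0^{-1}$ to $\mathbb R$ by the values $\tau_0$ and $\tau_1$. It is nondecreasing with Lipschitz constant $1/b$. Put $\sigma_j=\Lambda_0^{-1}(a_j^*)$ and $\sigma=\sum\sigma_jB_j$. Then $\sigma$ and $\Lambda_n^*-b\sigma$ lie in $\mathcal C_n$, so $\ip{\xi^*}\sigma=0$ by (\ref{proj}). Define
\[
X^2=\sum_j\int B_j(\iota-\sigma_j)^2,\qquad Y^2=\sum_j\int B_j(\sigma_j-\sigma)^2\le Ch\sum_j(\sigma_{j+1}-\sigma_j)^2.
\]
By C1, $\{\Lambda_0(t)-a_j^*\}(t-\sigma_j)\ge b(t-\sigma_j)^2$ for $t\in J$. Hence $X\le W/b$, and
\begin{equation}\label{XY}
0\le\ip{\xi^*}{\iota-\sigma}=\sum_j\int B_j(a_j^*-\Lambda_0)\{(\iota-\sigma_j)+(\sigma_j-\sigma)\}\le-bX^2+WY.
\end{equation}

To bound $Y$, let $\bar\sigma$ be the step function equal to $\sigma_j$ on $[t_j,t_{j+1})$. The area between its graph and the diagonal is $\int|\bar\sigma-\iota|\le C(X+h)$. Computed by horizontal sections, the same area is at least
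\[
\sum_j\int_{\sigma_j}^{\sigma_{j+1}}|x-t_{j+1}|\,dx\ge\tfrac14\sum_j(\sigma_{j+1}-\sigma_j)^2.
\]
So $Y^2\le Ch(X+h)$. Since $\nu>1/4$, we have $h=o(\rho)$, and hence $Y=o(\rho)$. Now (\ref{XY}) gives $\|\iota-\sigma\|^2\le X^2=o(\rho^2)$.~~~$\square$

\subsection*{Lemma~\ref{lem2} and its proof}

\begin{lem}\label{lem2}
With probability tending to one the maximizers exist. Moreover, $|\bb-\bb_0|+\|\xi\|=O_P(\rho)$ and $\|\xi\|_\infty=o_P(1)$.
\end{lem}

\emph{Proof.} With probability tending to one, some observation has $\Delta_3=1$ with $V$ inside the last knot interval. The likelihood then tends to zero as $a_p\to\infty$, uniformly over $\mathcal B$, so the maxima are attained.

Write $L_0=L(\bb_0,\Lambda_0)$ and $M_{\bb,\Lambda}=\log[\{L(\bb,\Lambda)+L_0\}/(2L_0)]$. Let $\theta_->0$ be a lower bound for $\theta$. The likelihood is a Lipschitz function of $\bb^\top\bZ$, $e^{-\theta_-\Lambda(U)}$ and $e^{-\theta_-\Lambda(V)}$, and $L_0$ is bounded away from zero. So the $M_{\bb,\Lambda}$ form a Donsker class as the parameters range over $\mathcal B$ and all nonnegative nondecreasing functions.

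By Pinsker's inequality and C2, $P_0M_{\bb,\Lambda}^2\le-CP_0M_{\bb,\Lambda}$ and
\begin{align*}
-P_0M_{\bb,\Lambda}&\ge cE\|e^{-\theta\Lambda}-e^{-\theta_0\Lambda_0}\|^2
\ge cE\int1\wedge\{(\bb-\bb_0)^\top\bZ+\log(\Lambda/\Lambda_0)\}^2\\
&\ge c\Big(|\bb-\bb_0|^2+\int1\wedge\xi^2\Big).
\end{align*}
The last step uses the boundedness of $(\bb-\bb_0)^\top\bZ$ and the nonsingularity of the second moment matrix of $(1,\bZ)$.

First take $(\bb,\Lambda)=(\hat\bb_n,\hat\Lambda_n)$ and $\bb'=\bb_0$. Concavity of the logarithm, maximality and Lemma~\ref{lem1}(a) give
\[
2\Pn M_{\bb,\Lambda}\ge\Pn\log\{L(\bb',\Lambda_n^\circ)/L_0\}\ge-C(\omega^2+|\bb'-\bb_0|^2)-o_P(n^{-1/2}).
\]
Hence $P_0M_{\bb,\Lambda}^2=o_P(1)$, and so $(\Pn-P_0)M_{\bb,\Lambda}=o_P(n^{-1/2})$. Therefore
\begin{equation}\label{rate}
|\bb-\bb_0|^2+\int1\wedge\xi^2\le C\omega^2+o_P(n^{-1/2}).
\end{equation}
Repeating the argument with $\bb'=\bb$ gives (\ref{rate}) uniformly on the segment.

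By (\ref{omegah}) and $\nu\le1/2$, the right side of (\ref{rate}) is $o_P(h)$. For each $\epsilon>0$, with probability tending to one, $|\xi|\le\epsilon$ on at least half of every knot interval. On such an interval $\Lambda$ is a polynomial and $\Lambda_0$ varies by $o(1)$. By the Remez inequality, a polynomial of degree less than $m$ that is bounded by $2\epsilon$ on half of an interval, in measure, is bounded by $C\epsilon$ on all of it. Thus $\|\xi\|_\infty=o_P(1)$, and (\ref{rate}) gives the remaining claim.~~~$\square$

\subsection*{Lemma~\ref{lem3} and its proof}

\begin{lem}\label{lem3}
\begin{enumerate}[(a)]
\item $|\bb-\bb_0|=o_P(\rho)$, and $\|N'\xi\|=o_P(\rho)$ for every fixed compact operator $N'$ on $L_2(J)$.
\item If $q$ is regular and $\|q\|=O_P(\rho)$, then $D(q)=-\ip{w\xi}q+o_P(\rho^2)$.
\item $\|\Lambda-\Lambda_n^*\|=o_P(\rho)$.
\end{enumerate}
\end{lem}

\emph{Proof.} By Lemma~\ref{lem2} we may assume that $\Lambda\in\mathcal N$. Its first coefficient $\Lambda(\tau_0)$ is then positive, so maximality gives
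\begin{equation}\label{kkt}
D(q)\le0\quad(q\in\mathcal C_n),\qquad D(\Lambda)=0.
\end{equation}
In particular,
\begin{equation}\label{dom}
|D(q)|\le|D(q')|\quad\text{whenever }q'\pm q\in\mathcal C_n.
\end{equation}
Put $\bar\xi=\xi+(\bb-\bb_0)^\top g_*$. Expanding (\ref{exact}) to first order and using Lemma~\ref{lem2}, we get, uniformly in $q\in L_2(J)$,
\begin{align}
P_0A_{\bb,\Lambda}q&=-\ip{\bar\xi}{Qq}+o_P(\rho)\|q\|,\label{lin1}\\
P_0A_{\bb,\Lambda}(\bZ\Lambda)&=-I(\bb-\bb_0)-\ip{\bar\xi}{Qg_*}+o_P(\rho).\label{lin2}
\end{align}

(a) By Lemma~\ref{lem1}(a) and (\ref{kkt})--(\ref{lin1}),
\[
\tfrac b2|D(\iota)|\le|D(\Lambda_n^\circ)|=|D(\Lambda_n^\circ-\Lambda)|=O_P(\rho^2).
\]
Let $\phi$ be a fixed Lipschitz function. The spline $\phi_n=\sum\phi(t_j)B_j$ is regular and tends to $\phi$, and $C\iota\pm\phi_n\in\mathcal C_n$. So $D(\phi_n)=O_P(\rho^2)$, and therefore $P_0A_{\bb,\Lambda}\phi_n=O_P(\rho^2)$. By (\ref{lin1}), $\ip{\bar\xi}{Q\phi}=o_P(\rho)$.

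The functions $Q\phi$ are dense in $L_2(J)$ and $\|\bar\xi\|=O_P(\rho)$. Thus $\ip{\bar\xi}{\phi'}=o_P(\rho)$ for every fixed $\phi'\in L_2(J)$. At $(\hat\bb_n,\hat\Lambda_n)$ the empirical score for $\bb$ vanishes, so the left side of (\ref{lin2}) is $O_P(n^{-1/2})$. Hence $|\hat\bb_n-\bb_0|=o_P(\rho)$. It follows that $\ip\xi{\phi'}=o_P(\rho)$ on the whole segment. Approximating $N'$ by operators of finite rank completes the proof of (a).

(b) Combine (\ref{lin1}) with $Q=w-N$, part (a) and $(\Pn-P_0)A_{\bb,\Lambda}q=o_P(n^{-1/2})$.

(c) Let $q=\Lambda-\Lambda_n^*=\sum q_jB_j$. It is regular, $\|q\|=O_P(\rho)$, and $\max|q_j|=o_P(1)$ by (\ref{stab}). By (\ref{kkt}), $D(q)\ge0$, so (b) gives
\begin{equation}\label{vi}
\ip{w\xi}q\le o_P(\rho^2).
\end{equation}

Fix $\epsilon>0$ and a positive Lipschitz function $\tilde w$ with $\|\tilde w-w\|_\infty\le\epsilon$. Let $C_\epsilon$ be its Lipschitz constant, and put $\tilde q=\sum\tilde w(t_j)q_jB_j$. Since $q_{j+1}-q_j\ge-(a_{j+1}^*-a_j^*)$,
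\[
\tilde q+\|\tilde w\|_\infty\Lambda_n^*+C_\epsilon(\max|q_j|)\,\iota\in\mathcal C_n.
\]
By (\ref{proj}), $\ip{\xi^*}{\tilde q}\ge-o_P(\rho^2)$. By (\ref{stab}), $\|\tilde q-wq\|\le(\epsilon+CC_\epsilon h)\|q\|$. Since $\epsilon$ is arbitrary, $\ip{w\xi^*}q\ge-o_P(\rho^2)$. Subtracting this from (\ref{vi}) gives $\ip{wq}q=o_P(\rho^2)$.~~~$\square$

\subsection*{Lemma~\ref{lem4} and its proof}

\begin{lem}\label{lem4}
The spline $g=\sum_jH(t_j,a_j^*)B_j$ has regular components and converges uniformly to $g_*$. Moreover, $\|g-H(\cdot,\Lambda)\|=o_P(\rho)$ and $D(g)=o_P(\rho^2)$.
\end{lem}

\emph{Proof.} Uniform convergence follows from Lemma~\ref{lem1}(a). The rectangles spanned by neighboring points $(t_j,a_j^*)$ lie in the domain of $H$. By the Lipschitz property of $H$, each component $g_k$ satisfies $C(\iota+\Lambda_n^*)\pm g_k\in\mathcal C_n$. So $g_k$ is regular, and (\ref{dom}) gives
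\[
|D(g)|\le C\{|D(\iota)|+|D(\Lambda_n^*)|\}.
\]
By Lemma~\ref{lem3}(b) and (c), $D(\Lambda_n^*)=D(\Lambda_n^*-\Lambda)=o_P(\rho^2)$. In Case II, Lemma~\ref{lem1}(a) gives $|D(\iota)|\le(2/b)|D(\Lambda_n^*)|$. In Case I, Lemma~\ref{lem1}(c) and Lemma~\ref{lem3}(b) give
\[
|D(\iota)|\le|D(\iota-\sigma)|+b^{-1}|D(\Lambda_n^*)|=o_P(\rho^2).
\]
In both cases $D(g)=o_P(\rho^2)$.

By Lemma~\ref{lem3}(c), it remains to show that
\begin{equation}\label{last}
g(t)-H\{t,\Lambda_n^*(t)\}=\sum_jB_j(t)\big[H(t_j,a_j^*)-H\{t,\Lambda_n^*(t)\}\big]
\end{equation}
has norm $o(\rho)$.

In Case I, replace $t_j$ by $t$, at a cost of $O(h)=o(\rho)$, and expand in the second argument. The linear term vanishes because $\sum B_j(a_j^*-\Lambda_n^*)=0$. The remainder is at most $C\sum B_j(a_j^*-\Lambda_n^*)^2$. Since $a_j^*-\Lambda_n^*=o(1)$ uniformly on the support of $B_j$, the remainder has norm $o(W+d_n)=o(\rho)$.

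In Case II, $|t_j-t|+|a_j^*-\Lambda_n^*(t)|\le Ch$ on the support of $B_j$. Both linear terms in the expansion of (\ref{last}) vanish, since also $\sum B_j(t_j-\iota)=0$. So (\ref{last}) is $O(h^2)$, except within $Ch$ of $\tau_0+\eta$ and $\tau_1-\eta$, where it is $O(h)$. Its norm is $O(h^{3/2})$, which is $o(n^{-1/4})$ because $\nu>1/6$.~~~$\square$

\end{document}
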